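\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\renewcommand{\thelemma}{S\arabic{lemma}}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bbM}{\mathbb{M}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\Her}{\mathrm{H}}
\newcommand{\oY}{\overline{Y}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\title{\bf A short proof of the consistency of forward selection\\ in factorial designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

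\begin{abstract}
Forward selection searches a factorial experiment for nonzero effects one interaction order at a time. Shi, Wang and Ding proved that it is consistent when the treatment assignment is the only source of randomness. Their proof uses a Berry--Esseen theorem, a separate concentration theorem for the variance estimator, and a recursion over types of selection error. We give a short proof from first principles. It rests on one fact: two prescribed values can be forced on a uniform permutation by two swaps. This fact controls both the tails of the estimated effects and the fluctuation of their standard error, and a union bound finishes the argument. The proof covers the theorem in full, gives an error rate, and does not use the assumptions of sparsity and of a bounded condition number. The same fact also yields the central limit theorems for inference after selection.
\end{abstract}

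\section{Introduction}

\subsection{Forward selection: the result and the difficulty}

An experiment with $K$ binary factors has $2^K-1$ main effects and interactions. When $K$ is large, a common way to analyze it is to test the main effects first, then the two-way interactions that have significant parents, and so on \citep{wu}. \citet{swd} formalized this procedure with Bonferroni-corrected $t$-tests. Their main result, Theorem 1 of that paper, says that it finds exactly the nonzero effects with probability tending to one. No outcome model is assumed, and there may be as few as two units per treatment combination. We refer throughout to the arXiv version of their paper.

Two features make the result nontrivial. The number of tests can grow polynomially with the sample size $N$, so the tail of each statistic must be controlled at the Bonferroni threshold. Moreover, the sample variances within small arms do not converge, and they are dependent across arms.

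The original proof handles these features in three layers. It imports from \citet{sd} a Berry--Esseen bound and a concentration bound for the variance estimator. It combines them into a studentized Berry--Esseen bound with error $O(N^{-1/3})$, which is paid once for each test. It then tracks under-selection and strict under-selection recursively through the interaction orders. We know of no other proof in the literature.

\subsection{Contributions and related literature}

This paper makes three contributions.

First, we reduce the theorem to a single event. The contrasts have entries $\pm1$, so all the $t$-tests share one standard error, and Chebyshev's inequality needs to be applied to it only once. If this standard error and the estimates along the true selection path are accurate, the algorithm never leaves that path. No studentized approximation and no recursion of error probabilities is needed.

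Second, we derive all the required probability from one elementary lemma about two swaps (Lemma \ref{lem:swap}). The techniques behind it come from Stein's method, and we claim no novelty for them. The random transposition identity is that of \citet{stein}, and \citet{chatterjee} used it to bound moment generating functions. Forcing values of a permutation by swaps appears in \citet{bolthausen} and \citet{goldstein}. The closest earlier work is \citet{gi}, who proved a Bernstein inequality for permutation sums with the exact variance. The upper bound in Lemma \ref{lem:moments}(ii) is, up to constants, the differential inequality in their proof; see also \citet{cfs} for moderate deviations. Our variance bound is a size-bias argument in the sense of \citet{gr}, and \citet{freidling} proved a concentration inequality for Neyman's variance estimator with two arms by other means. A proof assembled from such results would need the zero-bias coupling for the tails and a separate argument for the variance estimator. The simplification here is that one conditioning inequality does both jobs, with no biased distribution to construct.

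Third, the shorter argument proves more. Theorem \ref{thm:select} has a finite-sample error bound, allows any number of nonzero effects, and allows effects of order $\sqrt{\log N/N}$. As a by-product, Theorem \ref{thm:infer} recovers Theorems 2--4 of \citet{swd} on post-selection inference. All proofs are in the supplementary material.

\subsection{Notation}

Write $[K]=\{1,\ldots,K\}$, and let $\Phi$ be the standard normal distribution function. The relation $a_N=\Theta(b_N)$ means that $a_N/b_N$ stays between two positive constants, uniformly in any other index. The letters $c$ and $C$ stand for positive constants that may change from line to line and depend only on the constants in the hypotheses. All other quantities, including $K$, may vary with $N$.

\section{Setup of the experiment}

\subsection{Potential outcomes and effects}

We use the framework of \citet{dpr}. Let $K\ge2$, $\cT=\{-1,1\}^K$ and $Q=2^K$. Unit $i\in[N]$ has a fixed potential outcome $Y_i(z)$ in each arm $z\in\cT$. Put
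\[
\oY(z)=\frac1N\sum_{i=1}^N Y_i(z),\qquad
S(z,z')=\frac1{N-1}\sum_{i=1}^N\{Y_i(z)-\oY(z)\}\{Y_i(z')-\oY(z')\}.
\]
For $\cK\subset[K]$, let $g_\cK(z)=\prod_{k\in\cK}z_k$. These $Q$ vectors are orthogonal in $\mathbb R^{\cT}$, and each has squared length $Q$. The factorial effects are $\tau_\cK=Q^{-1}g_\cK^\top\oY$, so that $\oY=\sum_\cK\tau_\cK g_\cK$. A \emph{parent} of $\cK$ is a set obtained by deleting one element of $\cK$.

\subsection{Assignment, estimators, and a common standard error}

The assignment $(Z_1,\ldots,Z_N)$ is uniform among those that place $N(z)\ge2$ units in arm $z$ for every $z$. In particular, $N\ge2Q\ge8$. Let $\hat Y(z)$ and $\hat S(z,z)$ be the sample mean and the sample variance in arm $z$. For a fixed vector $f\in\mathbb R^{\cT}$, define
\begin{equation}\label{eq:general}
\gamma=f^\top\oY,\quad \hat\gamma=f^\top\hat Y,\quad v^2=\Var(\hat\gamma),\quad
\hat v^2=\sum_{z}\frac{f(z)^2\hat S(z,z)}{N(z)},\quad
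v_{\lim}^2=\sum_{z}\frac{f(z)^2S(z,z)}{N(z)}.
\end{equation}
The classical moment formulas \citep{ld}, rederived in Section \ref{sec:prelim}, give
\begin{equation}\label{eq:neyman}
\E\hat\gamma=\gamma,\qquad \E\hat v^2=v_{\lim}^2,\qquad v^2=v_{\lim}^2-N^{-1}f^\top Sf\le v_{\lim}^2 .
\end{equation}

A \emph{working model} $\bbM$ is a collection of subsets of $[K]$. \citet{swd} regress the observed outcomes on $\{g_\cK(Z_i)\}_{\cK\in\bbM}$ with weights proportional to $1/N(Z_i)$. This amounts to projecting $\hat Y$ onto the orthogonal vectors $g_\cK$, $\cK\in\bbM$. Hence the coefficient of $\cK$ is
\[
\hat\tau_\cK=Q^{-1}g_\cK^\top\hat Y
\]
in every working model that contains $\cK$. Their variance estimator for it is $\hat v^2$ with $f=g_\cK/Q$. Because $g_\cK(z)^2=1$, this estimator and its mean are the same for all $\cK$:
\begin{equation}\label{eq:common}
\hat\sigma^2=\frac1{Q^2}\sum_z\frac{\hat S(z,z)}{N(z)},\qquad
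\sigma^2=\frac1{Q^2}\sum_z\frac{S(z,z)}{N(z)}.
\end{equation}

\section{Forward selection and its consistency}

\subsection{The procedure}

Given a collection $\bbM$ of sets of size $d-1$, let $\Her(\bbM)$ consist of the sets of size $d$ that have at least one parent in $\bbM$ (weak heredity) or all their parents in $\bbM$ (strong heredity). Fix either version. In view of \eqref{eq:common}, Algorithm 1 of \citet{swd} takes the following form.

\begin{algo}[Forward selection]\label{alg}
Choose $D\le K$ and levels $\alpha_1,\ldots,\alpha_D$. Start with $\hat\bbM_0=\{\varnothing\}$. For $d=1,\ldots,D$:
\begin{enumerate}[nosep]
\item form the candidate set $\hat\bbC_d=\Her(\hat\bbM_{d-1})$;
\item let $\hat\bbM_d$ consist of the $\cK\in\hat\bbC_d$ such that
\[
|\hat\tau_\cK|\ge\hat\sigma\,\Phi^{-1}\bigl(1-\tfrac12\min\{\alpha_d/|\hat\bbC_d|,1\}\bigr).
\]
\end{enumerate}
Return $\hat\bbM=\bigcup_{d=0}^D\hat\bbM_d$.
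\end{algo}

\subsection{Selection consistency}

Let $\bbM^\star_d=\{\cK:|\cK|=d,\ \tau_\cK\ne0\}$ for $d\ge1$. The algorithm always keeps the intercept, so we set $\bbM_0^\star=\{\varnothing\}$ and take the target to be $\bbM^\star=\bigcup_{d=0}^D\bbM_d^\star$. We list the four conditions of \citet{swd} with their original numbering.

\begin{condition}[Comparable arm sizes]\label{c:design}
There are constants $0<\underline c\le\overline c$ and an integer $N_0$ such that $\underline cN_0\le N(z)\le\overline cN_0$ for all $z$.
\end{condition}

With $\rho=\overline c/\underline c$, Condition \ref{c:design} gives
\begin{equation}\label{eq:sizes}
N/(\rho Q)\le N(z)\le\rho N/Q .
\end{equation}

\begin{condition}[Rates]\label{c:rates}
There are constants $-1/2<\delta\le0$, $\delta'>0$ and $0\le\delta''<1/3$ such that, for $d\in[D]$,
(i) $|\tau_\cK|=\Theta(N^\delta)$ for $\cK\in\bbM_d^\star$;
(ii) $\alpha_d=\Theta(N^{-\delta'})$;
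(iii) $|\bbM_1^\star|+\cdots+|\bbM_D^\star|=\Theta(N^{\delta''})$.
\end{condition}

\begin{condition}[Regular outcomes]\label{c:outcomes}
There are positive constants $\kappa_0,\nu,\underline S$ such that
(i) the correlation matrix of $\hat Y$ has condition number at most $\kappa_0$;
(ii) $|Y_i(z)-\oY(z)|\le\nu$ and $S(z,z)\ge\underline S$ for all $i$ and $z$.
\end{condition}

\begin{condition}[Heredity]\label{c:heredity}
$\bbM_d^\star\subset\Her(\bbM_{d-1}^\star)$ for all $d\in[D]$.
\end{condition}

The main result is the following.

\begin{theorem}[Selection consistency]\label{thm:select}
Assume Conditions \ref{c:design}, \ref{c:outcomes}(ii) and \ref{c:heredity}, and fix $A>0$. There is a constant $C_0$, depending only on $A,\rho,\nu,\underline S$, with the following property. If
\begin{equation}\label{eq:hyp}
N^{-A}\le\alpha_d\le1\quad\text{and}\quad|\tau_\cK|\ge C_0\sqrt{\frac{\log N}{N}}
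\qquad\text{for all }d\in[D]\text{ and }\cK\in\bbM_d^\star,
\end{equation}
then
\begin{equation}\label{eq:rate}
\P(\hat\bbM\ne\bbM^\star)\le C_0\Bigl\{\sqrt{\log N}\,\sum_{d=1}^D\alpha_d+\frac{(\log N)^2}{N}\Bigr\}.
\end{equation}
In particular, under Conditions \ref{c:design}--\ref{c:heredity}, $\P(\hat\bbM=\bbM^\star)\to1$ as $N\to\infty$.
\end{theorem}

The last sentence is Theorem 1 of \citet{swd}. Its proof here uses neither Condition \ref{c:rates}(iii) nor Condition \ref{c:outcomes}(i). The restriction $\delta''<1/3$ arose from adding an $O(N^{-1/3})$ error to the level of each test. Our bound for each test is instead a multiple of its nominal level, so the number of tests cancels.

\begin{remark}
The exact Gaussian exponent matters. For $m$ tests at total level $\alpha$, a tail bound $\exp(-\theta x^2/2)$ with a fixed $\theta<1$ gives roughly $m^{1-\theta}\alpha^\theta$. This need not vanish when $m$ grows polynomially and $\delta'$ is small. For this reason Lemma \ref{lem:moments}(ii) keeps the true variance with leading constant one.
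\end{remark}

\section{Inference after selection}

The lemmas used for Theorem \ref{thm:select} also give asymptotic normality. For a working model $\bbM$, let $f[\bbM]=Q^{-1}\sum_{\cK\in\bbM}(g_\cK^\top f)g_\cK$ be the projection of $f$ onto its contrasts. After selecting a model $\tilde\bbM$, one estimates $\gamma=f^\top\oY$ and the variance by the quantities $\hat\gamma$ and $\hat v^2$ in \eqref{eq:general}, computed with $f[\tilde\bbM]$ in place of $f$. Denote them by $\hat\gamma_{\mathrm R}$ and $\hat v_{\mathrm R}^2$.

\begin{theorem}[Post-selection inference]\label{thm:infer}
Assume Conditions \ref{c:design} and \ref{c:outcomes}. Suppose $\P(\tilde\bbM=\bbM)\to1$ for a nonrandom model $\bbM$ with $|\bbM|/N\to0$, $f[\bbM]\ne0$ and
\begin{equation}\label{eq:nobias}
(g_\cK^\top f)\,\tau_\cK=0\qquad\text{for all }\cK\notin\bbM .
\end{equation}
Let $v_{\mathrm R}^2\le v_{\mathrm R,\lim}^2$ be the values of $v^2$ and $v_{\lim}^2$ for the vector $f[\bbM]$. Then $(\hat\gamma_{\mathrm R}-\gamma)/v_{\mathrm R}$ converges in distribution to $\mathcal N(0,1)$, and $\hat v_{\mathrm R}^2/v_{\mathrm R,\lim}^2\to1$ in probability. If also $\|f[\bbM]\|_\infty=O(Q^{-1})$, then $N(\hat v_{\mathrm R}^2-v_{\mathrm R,\lim}^2)\to0$ in probability.
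\end{theorem}

Together with Theorem \ref{thm:select}, this covers the three settings of \citet{swd}.
\begin{itemize}
\item \emph{Consistent selection (their Theorem 2).} Here $\bbM=\bbM^\star$ is the true model, so \eqref{eq:nobias} holds. Condition \ref{c:rates}(iii) gives $|\bbM|/N\to0$.
\item \emph{Under-selection (their Theorem 3).} The algorithm stops at an order $d^\star$, and Theorem \ref{thm:select} applies with $D=d^\star$. Their orthogonality assumption on $f$ is \eqref{eq:nobias}.
\item \emph{Over-selection (their Theorem 4).} Beyond order $d^\star$, all candidates are kept. The output equals a fixed model $\bbM$ whenever the first $d^\star$ orders are selected correctly. This model contains the true one, by heredity and the monotonicity of $\Her$, and they assume $|\bbM|/N\to0$.
\end{itemize}

\section{Discussion}

The consistency of forward selection needs only a common standard error and the fact that fixing two assignments has little effect on the rest of the experiment. The argument treats a few large arms and many small arms in the same way.

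Two limitations remain. The proof uses bounded centered outcomes, as does the original theorem. Also, because of the factor $\sqrt{\log N}$, the bound \eqref{eq:rate} is useful for vanishing levels but does not give familywise error control at a fixed level. Extensions to unbounded outcomes and to factors with more than two levels, where the standard errors differ across contrasts, are natural next steps.

\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\begin{center}\Large\bf Supplementary material\end{center}

Sections \ref{sec:prelim} and \ref{sec:pf1} contain the complete proof of Theorem \ref{thm:select}. Section \ref{sec:pf2} proves Theorem \ref{thm:infer}.

\section{Proofs}

\subsection{Preliminaries: two swaps and their consequences}\label{sec:prelim}

Label the positions $j\in[N]$ with fixed arms $z_j$, using the label $z$ exactly $N(z)$ times. Draw a uniform permutation $\pi$ of $[N]$ and assign unit $\pi(j)$ to arm $z_j$. This generates the design.

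The variables $X_j=Y_{\pi(j)}(z_j)-\oY(z_j)$ have mean zero. Since centered outcomes sum to zero over the units, $\E(X_jX_k)=S(z_j,z_k)(1\{j=k\}-1/N)$. Summing over positions gives the mean and variance of $\hat\gamma$ in \eqref{eq:neyman}. It also gives $\E\hat S(z,z)=S(z,z)$, because $\hat S(z,z)$ is the average of $(X_j-X_k)^2/2$ over the pairs of positions in arm $z$.

Call a function $F(\pi)$ \emph{$r$-stable} if its values at two permutations that differ in at most four positions differ by at most $r$. Call $U(\pi)$ a \emph{pair sum} if it is a sum of nonnegative functions, each depending on $\pi$ only through two positions.

\begin{lemma}[Two swaps]\label{lem:swap}
If $F$ is $r$-stable and $U$ is a pair sum, then
\[
\E(UF)\le\E U\,(\E F+r),\qquad
e^{-r}\,\E U\,\E e^F\le\E(Ue^F)\le e^{r}\,\E U\,\E e^F .
\]
\end{lemma}

\begin{proof}
By linearity, we may take $U$ to be the indicator of $B=\{\pi(j)=i,\ \pi(k)=l\}$, where $j\ne k$ and $i\ne l$. Starting from $\pi$, swap unit $i$ into position $j$, and then swap unit $l$ into position $k$; a swap may be trivial. The result $\tilde\pi$ lies in $B$ and differs from $\pi$ in at most four positions. Each element of $B$ comes from exactly $N(N-1)$ permutations, since the second swap can be undone in $N-1$ ways and the first in $N$ ways. Thus $\tilde\pi$ is uniform on $B$, and
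\[
\E(F\mid B)=\E F(\tilde\pi),\qquad \E(e^F\mid B)=\E e^{F(\tilde\pi)} .
\]
Use $|F(\tilde\pi)-F(\pi)|\le r$ and multiply by $\P(B)$.
\end{proof}

\begin{lemma}[Variance estimator and moment generating function]\label{lem:moments}
Fix $f\in\mathbb R^{\cT}$ and use the notation \eqref{eq:general}. Suppose $|f(z)|\,|Y_i(z)-\oY(z)|/N(z)\le b$ for all $i$ and $z$. Then
\begin{enumerate}[label=(\roman*)]
\item $\Var(\hat v^2)\le16\,b^2v_{\lim}^2$;
\item for every real $\lambda$,
\[
e^{-12|\lambda|b}\,\frac{\lambda^2v^2}{2}\le\log\E e^{\lambda(\hat\gamma-\gamma)}\le e^{12|\lambda|b}\,\frac{\lambda^2v^2}{2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $a_j(i)=f(z_j)\{Y_i(z_j)-\oY(z_j)\}/N(z_j)$, so that $|a_j(i)|\le b$ and $\sum_ia_j(i)=0$.

(i) The pairwise formula for a sample variance gives
\[
\hat v^2=\sum_{j<k:\ z_j=z_k}\frac{\{a_j(\pi(j))-a_k(\pi(k))\}^2}{N(z_j)-1},
\]
which is a pair sum. Position $j$ occurs in $N(z_j)-1$ terms, each between $0$ and $4b^2/\{N(z_j)-1\}$. Hence $\hat v^2$ is $16b^2$-stable. Lemma \ref{lem:swap} with $U=F=\hat v^2$ gives $\E\hat v^4\le v_{\lim}^2(v_{\lim}^2+16b^2)$, as required.

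(ii) Replacing $f$ by $-f$ if necessary, assume $\lambda\ge0$. Let $W=\hat\gamma-\gamma=\sum_ja_j(\pi(j))$. Swapping positions $j$ and $k$ turns $W$ into $W-\Delta_{jk}$, where
\[
\Delta_{jk}=a_j(\pi(j))+a_k(\pi(k))-a_j(\pi(k))-a_k(\pi(j)).
\]
We have $|\Delta_{jk}|\le4b$ and $\sum_{j,k}\Delta_{jk}=2NW$. The swap preserves the law of $\pi$ and reverses the sign of $\Delta_{jk}$. Therefore, for any function $\varphi$,
\begin{equation}\label{eq:stein}
\E\{W\varphi(W)\}=\frac1{2N}\sum_{j,k}\E\{\Delta_{jk}\varphi(W)\}
=\frac1{4N}\sum_{j,k}\E\bigl[\Delta_{jk}\{\varphi(W)-\varphi(W-\Delta_{jk})\}\bigr].
\end{equation}
Let $U=(4N)^{-1}\sum_{j,k}\Delta_{jk}^2$, which is a pair sum. Taking $\varphi(w)=w$ in \eqref{eq:stein} shows that $\E U=v^2$.

Now take $\varphi(w)=e^{\lambda w}$. By the mean value theorem, the expression in square brackets is within a factor $e^{\pm4\lambda b}$ of $\lambda\Delta_{jk}^2e^{\lambda W}$. So $\E(We^{\lambda W})$ is within that factor of $\lambda\E(Ue^{\lambda W})$. Since $\lambda W$ is $8\lambda b$-stable, Lemma \ref{lem:swap} yields
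\[
e^{-12\lambda b}\lambda v^2\le\frac{\E(We^{\lambda W})}{\E e^{\lambda W}}\le e^{12\lambda b}\lambda v^2 .
\]
The middle term is the derivative of $\log\E e^{\lambda W}$. Integrating from $0$ proves (ii).
\end{proof}

\subsection{Proof of Theorem \ref{thm:select}}\label{sec:pf1}

\begin{proof}
By \eqref{eq:sizes}, Lemma \ref{lem:moments} applies to every $f=g_\cK/Q$ with $b=\rho\nu/N$. For these vectors, $\hat v=\hat\sigma$ and $v\le v_{\lim}=\sigma$. Since $\underline S\le S(z,z)\le2\nu^2$, equations \eqref{eq:common} and \eqref{eq:sizes} give
\begin{equation}\label{eq:scale}
c/N\le\sigma^2\le C/N,\qquad b/\sigma\le C/\sqrt N .
\end{equation}

Let $\bbC_d=\Her(\bbM_{d-1}^\star)$ be the nonrandom candidate set on the true path, and let $m_d=|\bbC_d|\le Q\le N$. When $m_d\ge1$, define $t_d\ge0$ by $2\{1-\Phi(t_d)\}=\alpha_d/m_d$. Orders with $m_d=0$ involve no test and are omitted from the bounds below. The standard inequalities $c(1+t)^{-1}e^{-t^2/2}\le2\{1-\Phi(t)\}\le e^{-t^2/2}$, valid for $t\ge0$, imply
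\begin{equation}\label{eq:threshold}
t_d^2\le2(1+A)\log N,\qquad m_d\,e^{-t_d^2/2}\le C\alpha_d\sqrt{\log N}.
\end{equation}
Put $\eta=1/\log N<1/2$, and let $\cE$ be the event that
\[
|\hat\sigma-\sigma|\le\eta\sigma\qquad\text{and}\qquad
|\hat\tau_\cK-\tau_\cK|<(1-\eta)t_d\sigma\quad\text{for all }d\in[D]\text{ and }\cK\in\bbC_d .
\]

\medskip\noindent\textbf{Step 1. Selection is exact on $\cE$.}
By \eqref{eq:scale} and \eqref{eq:threshold}, we can choose $C_0$ so that \eqref{eq:hyp} implies $|\tau_\cK|\ge3t_d\sigma$ for $\cK\in\bbM_d^\star$. On $\cE$, every $\cK\in\bbC_d$ then satisfies
\[
|\hat\tau_\cK|<(1-\eta)t_d\sigma\le t_d\hat\sigma\quad\text{if }\tau_\cK=0,
\qquad\qquad
|\hat\tau_\cK|\ge2t_d\sigma\ge t_d\hat\sigma\quad\text{if }\tau_\cK\ne0 .
\]
If $\hat\bbM_{d-1}=\bbM_{d-1}^\star$, the algorithm tests the set $\bbC_d$ at the threshold $t_d$, and this set contains $\bbM_d^\star$ by Condition \ref{c:heredity}. Hence $\hat\bbM_d=\bbM_d^\star$. Induction from $d=0$ gives $\hat\bbM=\bbM^\star$.

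\medskip\noindent\textbf{Step 2. The event $\cE$ is likely.}
Chebyshev's inequality and Lemma \ref{lem:moments}(i) give
\[
\P(|\hat\sigma-\sigma|>\eta\sigma)\le\P(|\hat\sigma^2-\sigma^2|>\eta\sigma^2)\le\frac{16b^2}{\eta^2\sigma^2}\le\frac{C(\log N)^2}{N}.
\]
Let $x=(1-\eta)t_d$. Markov's inequality and Lemma \ref{lem:moments}(ii) with $\lambda=\pm x/\sigma$ give
\[
\P(|\hat\tau_\cK-\tau_\cK|\ge x\sigma)\le2\exp\Bigl(-x^2+\frac{x^2}{2}e^{12xb/\sigma}\Bigr)\le Ce^{-x^2/2}\le Ce^{-t_d^2/2}.
\]
The second inequality holds because $x^2(e^{12xb/\sigma}-1)\le C(\log N)^{3/2}/\sqrt N\le C$, by \eqref{eq:scale} and \eqref{eq:threshold}. The third holds because $t_d^2-x^2\le2\eta t_d^2\le4(1+A)$. Sum over $\cK\in\bbC_d$ and $d\in[D]$, and use \eqref{eq:threshold}. After enlarging $C_0$, this bounds $\P(\cE^c)$ by the right side of \eqref{eq:rate}, and Step 1 proves \eqref{eq:rate}.

\medskip
Finally, Condition \ref{c:rates}(i)--(ii) implies \eqref{eq:hyp} for large $N$, with $A=\delta'+1$. As $D\le K\le\log_2N$, the right side of \eqref{eq:rate} is $O\{N^{-\delta'}(\log N)^{3/2}+N^{-1}(\log N)^2\}$, which tends to zero.
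\end{proof}

\subsection{Proof of Theorem \ref{thm:infer}}\label{sec:pf2}

\begin{proof}
Since $\P(\tilde\bbM=\bbM)\to1$, it suffices to treat the estimators built from the fixed vector $h=f[\bbM]$. By \eqref{eq:nobias},
\[
h^\top\oY=\sum_{\cK\in\bbM}(g_\cK^\top f)\tau_\cK=\sum_{\cK}(g_\cK^\top f)\tau_\cK=\gamma .
\]
Write $h=\sum_{\cK\in\bbM}\beta_\cK g_\cK$. Cauchy--Schwarz gives $\|h\|_\infty^2\le|\bbM|\sum_\cK\beta_\cK^2=|\bbM|\,\|h\|_2^2/Q$. By \eqref{eq:sizes}, Lemma \ref{lem:moments} applies to $h$ with $b=\rho\nu Q\|h\|_\infty/N$, and so
\[
b^2\le CQ|\bbM|\,\|h\|_2^2/N^2 .
\]

Every other arm has at least $N(z)/\rho$ units, so $1-N(z)/N\ge1/(1+\rho)$. It follows that $\Var\{\hat Y(z)\}=\{1-N(z)/N\}S(z,z)/N(z)\ge cQ/N$. A correlation matrix has largest eigenvalue at least one, so under Condition \ref{c:outcomes}(i) its smallest eigenvalue is at least $1/\kappa_0$. Hence $v_{\mathrm R}^2\ge cQ\|h\|_2^2/N$, and
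\[
b^2/v_{\mathrm R}^2\le C|\bbM|/N\to0 .
\]

Lemma \ref{lem:moments}(ii) with $\lambda=s/v_{\mathrm R}$ now shows that the moment generating function of $(h^\top\hat Y-\gamma)/v_{\mathrm R}$ tends to $e^{s^2/2}$ for every real $s$. Pointwise convergence of moment generating functions to $e^{s^2/2}$ implies convergence in distribution to $\mathcal N(0,1)$ \citep{curtiss}.

By Lemma \ref{lem:moments}(i), the variance estimator divided by its mean $v_{\mathrm R,\lim}^2$ has variance at most $16b^2/v_{\mathrm R}^2\to0$. This ratio therefore tends to one in probability. If $\|h\|_\infty=O(Q^{-1})$, then $Nv_{\mathrm R,\lim}^2=O(1)$ by \eqref{eq:sizes}, which gives the last claim.
\end{proof}

\end{document}
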